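\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{The Optimal Size of Bounded Regret in Finitely Parameterized Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-armed bandits whose rewards are determined by an unknown parameter from a known finite set. The regret can be kept bounded when the mean of the optimal arm separates the true parameter, by some $\alpha>0$, from all parameters with another optimal arm. We determine how large this bounded regret has to be. We propose an anytime algorithm, FP-TT, which is not given $\alpha$. With $K$ candidate arms and optimality gaps at least $\Delta$, its regret is $O\big(\frac Kd\log(e+\frac{d^2}{K\alpha^2})\big)$, where $d=\max\{\Delta,\alpha\}$. A lower bound matches this up to a universal constant. In particular, the minimax bounded regret is $\Theta(K/\alpha)$. We also show that on each instance the regret is at most $V+O((1+V)^{2/3})$, uniformly in $\alpha$, where $V$ is the value of an explicit linear program. For models with bounded log-likelihood ratios, every policy with polylogarithmic regret must pay $V-O(\log(2+V))$. When $\alpha=0$, the same algorithm attains the optimal coefficient of $\log T$ in these models.
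\end{abstract}

\section{Introduction}

In a multi-armed bandit problem an agent repeatedly chooses among actions with unknown mean rewards. Its performance is measured by the regret against the best action. When the arms are unrelated, the optimal regret over $T$ steps is of order $\log T$ \cite{LR,ACF}. When all arms depend on a common parameter, the best arm may itself provide the evidence that it is best. Exploration can then stop, and the regret stays bounded.

Panaganti and Kalathil \cite{PK} prove a finite-time theorem of this kind for a finite parameter set. In the notation recalled in Section \ref{sec:alg}, their FP-UCB algorithm satisfies
\begin{equation}\label{eq:PK}
\E[R(T)]\le D_1\ \text{ if }B(\theta^o)=\varnothing,\qquad
\E[R(T)]\le D_2+12\log T\sum_{i\in C(\theta^o)}\frac{\Delta_i}{\beta_i^2}\ \text{ otherwise},
\end{equation}
where $D_1$ and $D_2$ do not depend on $T$. In the first case $D_1$ is the whole guarantee, so its size matters. It is governed by the \emph{identification gap} $\alpha$, the least amount by which the mean of the optimal arm must change for another arm to become optimal. The estimate of $D_1$ in \cite{PK} grows like $\alpha^{-8}$.

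{\bf Our contribution:} We replace $D_1$ by its optimal value in two senses, using one algorithm.

First, we give a bound with a universal constant and no dependence on the number of parameters. It is optimal up to a constant factor as a function of the number of candidate arms $K$, the smallest optimality gap and $\alpha$. It implies
\begin{equation}\label{eq:simple}
\E[R(T)]=O\Big(\sum_{i=2}^K\frac{\log(2+\Delta_i/\alpha)}{\Delta_i+\alpha}\Big)=O\Big(\frac K\alpha\Big).
\end{equation}

Second, we find the exact leading term of the bounded regret on individual instances as they become nearly confusable. It is the value of a linear program in which each alternative parameter has its own effective horizon, namely the time needed to detect it by playing the optimal arm. We prove matching lower bounds for both results. The algorithm also satisfies the second part of \eqref{eq:PK} with any constant above $1/2$ in place of $12$.

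{\bf Related work:} Agrawal, Teneketzis and Anantharam \cite{ATA} found and attained the optimal coefficient of $\log T$ for finite parameter sets. Extensions and finite-time versions include \cite{GL,CMP,DSK,WF}. This coefficient is zero when the regret is bounded, so it carries no information about $D_1$. The CROP algorithm of Jun and Zhang \cite{JZ} combines bounded regret with asymptotic optimality up to a constant factor.

The closest works are \cite{LM} and \cite{TLR}. Lattimore and Munos \cite{LM} prove a bounded regret whose main term is of order $\log(K/\min\{\alpha,\Delta_{\min}\})\sum_i1/\Delta_i$. They leave open whether one can obtain a bound like $(1+\log\log(1/\alpha))\sum_i\log(2\Delta_i/\alpha)/\Delta_i$. Such bounds were available when the optimal mean and a lower bound on the gaps are known \cite{BPR,BL}. For rewards in $[0,1]$, \eqref{eq:simple} answers their question, without the iterated logarithm. Tirinzoni, Lazaric and Restelli \cite{TLR} give a bound with better, structure-dependent weights and a factor $\log(K/\alpha)$. They also show, for special structures, that growth like $\log(1/\alpha)$ is necessary. When all gaps and separations are of order $\alpha$, the bounds of both papers are at least of order $(K/\alpha)\log(K/\alpha)$, and neither paper attains the exact leading constant.

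Several of our tools are borrowed. Our first phase is built on Tsallis-INF and its self-bounding analysis \cite{ZS}, refined in \cite{MS}. Alternating a no-regret learner with a test of a single arm was used for satisficing regret by Feng, Ma and Zhu \cite{FMZ}. We add a count bonus, which enlarges every gap by about $\alpha$ without knowledge of $\alpha$, and we analyze the learner at a stopping time. Our second phase follows the test-or-explore design of \cite{ATA,GL,CMP}. What is new there is the allocation being tracked and an analysis that is uniform in $\alpha$. The lower bounds use the two-point method as in \cite{BPR,LM}, with the change of measure stopped near time $\alpha^{-2}$ as in \cite{TLR}.

\section{Problem Formulation}

We use the model of \cite{PK}. There are $L$ arms and a known finite set $\Theta$. Under $\theta\in\Theta$, arm $i$ gives i.i.d.\ rewards from a known distribution $P_i(\cdot;\theta)$ on $[0,1]$ with mean $\mu_i(\theta)$, independently of the other arms. The best arm under $\theta$ is $a^*(\theta)$. The true parameter $\theta^o\in\Theta$ is unknown.

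At time $t$ the agent plays an arm $a(t)$, possibly using randomization. Let $n_i(t)$ be the number of plays of arm $i$ up to time $t$, and let $\Delta_i=\mu_{a^*(\theta^o)}(\theta^o)-\mu_i(\theta^o)$. The regret is
\[
R(T)=\sum_{i=1}^L\Delta_i\,n_i(T),\qquad R(\infty)=\sup_TR(T).
\]
We write $\E_\theta[R(T)]$ for the expected regret when $\theta$ is true, and omit the subscript for $\theta^o$. Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $\kl$ is the Bernoulli relative entropy.

\section{Trial-and-Test Algorithm for Finitely Parameterized Multi-Armed Bandits}\label{sec:alg}

This section gives the notation, the algorithm, the main theorem and the lower bounds. We keep the assumption made in \cite{PK}.

\begin{assumption}
Each $\theta\in\Theta$ has exactly one optimal arm.
\end{assumption}

Let $A=\{a^*(\theta):\theta\in\Theta\}$ and $K=|A|$, and exclude the trivial case $K=1$. For the analysis, label the arms so that $A=\{1,\dots,K\}$, $a^*(\theta^o)=1$ and $\Delta_2\le\dots\le\Delta_K$. Put $\Gamma=\sum_{i=2}^K1/\Delta_i$. The quantities in \eqref{eq:PK} are
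\begin{gather*}
B(\theta^o)=\{\lambda\in\Theta:a^*(\lambda)\ne1,\ \mu_1(\lambda)=\mu_1(\theta^o)\},\qquad C(\theta^o)=\{a^*(\lambda):\lambda\in B(\theta^o)\},\\
\beta_i=\min\{|\mu_i(\lambda)-\mu_i(\theta^o)|:\lambda\in B(\theta^o),\ a^*(\lambda)=i\}.
\end{gather*}
Let $M_i=\{\mu_i(\theta):a^*(\theta)\ne i\}$ be the set of means that arm $i$ can have while suboptimal. The identification gap is
\[
\alpha=\dist(\mu_1(\theta^o),M_1)\in[0,1].
\]
Thus $\alpha>0$ exactly when $B(\theta^o)$ is empty. Our first bound is stated through
\[
\Phi(a,h)=\sum_{i=2}^K\frac1{d_i}\log\Big(\frac{e\,d_i^2}{d_2^2}+\frac{h\,d_i^2}{i}\Big),\qquad d_i=\Delta_i+a .
\]
The following lemma simplifies it. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:phi}
If $\alpha>0$ and $0<d\le\Delta_2+\alpha$, then
\[
\Phi(\alpha,\alpha^{-2})\le\min\Big\{2\sum_{i=2}^K\frac{\log(2+2\Delta_i/\alpha)}{\Delta_i+\alpha},\ \ \frac{3K}d\log\Big(e+\frac{d^2}{K\alpha^2}\Big),\ \ \frac{4K}\alpha\Big\}.
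\]
\end{lemma}

For the second bound, we measure the evidence for $\theta$ against $\lambda$ in a reward $x$ of arm $i$ by a \emph{score} $g_i^{\theta\lambda}(x)$. Its mean under $\theta$ is denoted by $I_i(\theta,\lambda)$. Either of two choices may be used.
\begin{itemize}
\item \emph{Mean scores:} $g_i^{\theta\lambda}(x)=2(x-\mu_i(\lambda))^2-2(x-\mu_i(\theta))^2$, so that $I_i(\theta,\lambda)=2(\mu_i(\theta)-\mu_i(\lambda))^2$. These are always available and are bounded by $b=2$. Like FP-UCB, they use only the means.
\item \emph{Likelihood scores:} $g_i^{\theta\lambda}=\log\big(dP_i(\cdot;\theta)/dP_i(\cdot;\lambda)\big)$, provided all these functions are bounded in absolute value by some $b$. Then $I_i$ is the KL divergence. This covers Bernoulli arms with means in $(0,1)$.
\end{itemize}
In both cases $g_i^{\lambda\theta}=-g_i^{\theta\lambda}$ and
\begin{equation}\label{eq:score}
|g_i^{\theta\lambda}|\le b,\qquad \E_\lambda\big[e^{g_i^{\theta\lambda}}\big]\le1,\qquad I_i(\theta,\lambda)\ge2(\mu_i(\theta)-\mu_i(\lambda))^2 .
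\end{equation}
The second inequality is Hoeffding's lemma for mean scores, and the third is Pinsker's inequality for likelihood scores. We identify two parameters if $I_i(\theta,\lambda)=0$ for all $i$. This is harmless for mean scores, since \eqref{eq:score} then holds for any distributions on $[0,1]$ with the given means.

Let $\rho=\min_{\theta\ne\lambda}\max_iI_i(\theta,\lambda)$, let $\delta$ be the smallest positive optimality gap under any parameter, and put
\[
\kappa=\max\{L,\ |\Theta|,\ b,\ 1/\delta,\ 1/\rho\}.
\]
Throughout, $C$ denotes a universal constant and $G$ a nondecreasing function of $\kappa$ alone. Both may change from line to line. Note that $\alpha$ can tend to zero while $\kappa$ stays bounded.

Define the \emph{near-confusion set} and, for $T\in\mathbb N\cup\{\infty\}$, the \emph{levels}
\begin{gather*}
\cN=\{\lambda:a^*(\lambda)\ne1,\ |\mu_1(\lambda)-\mu_1(\theta^o)|\le\Delta_{a^*(\lambda)}/2\},\\
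\ell_\lambda(T)=\min\Big\{\log T,\ \log^+\frac1{I_1(\theta^o,\lambda)}\Big\},
\end{gather*}
where $1/0=\infty$. For nonnegative $z=(z_\lambda)_{\lambda\in\cN}$, let
\[
\LP(z)=\min\Big\{\sum_{i=2}^L\Delta_ix_i\ :\ x\ge0,\ \ \sum_{i=2}^Lx_iI_i(\theta^o,\lambda)\ge z_\lambda\ \text{ for all }\lambda\in\cN\Big\}.
\]
We say that a feasible $x$ \emph{covers} $z$, and call $\sum_i\Delta_ix_i$ its \emph{cost}. Set
\[
V_T=\LP\big((\ell_\lambda(T))_\lambda\big),\qquad c^*=\LP\big((\one\{I_1(\theta^o,\lambda)=0\})_\lambda\big).
\]
With likelihood scores, $c^*$ is the coefficient of \cite{ATA,GL}. Let $\bar\ell$ be the largest finite value of $\ell_\lambda(\infty)$ over $\lambda\in\cN$. Empty maxima are zero.

\begin{lemma}\label{lem:lp}
(i) If $u\ge0$ and a vector of cost $v$ covers $(\max\{z_\lambda-u,0\})_\lambda$, then $\LP(z)\le v+2\Gamma u$. In particular, $\LP(z)\le2\Gamma\max_\lambda z_\lambda$.
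(ii) $\max_\lambda z_\lambda\le\kappa^2\LP(z)$.
(iii) $c^*\le\sum_{i\in C(\theta^o)}\Delta_i/(2\beta_i^2)$.
\end{lemma}

Before play, each $\theta\in\Theta$ is given a \emph{list} of arms, computed from the above definitions with $\theta$ in the role of $\theta^o$.
\begin{itemize}
\item If $B(\theta)$ is empty, take a minimizer $x$ for $V_\infty$. The list has $\lceil x_i\rceil$ copies of each suboptimal arm $i$.
\item Otherwise, for $j\ge1$ take a minimizer $x^j$ for the levels $z_\lambda=\one\{\ell_\lambda(\infty)>j-1\}$. The list consists of consecutive batches, the first $k$ of which together contain $\lceil\sum_{j\le k}x_i^j\rceil$ copies of each suboptimal arm $i$.
\end{itemize}

The Finitely Parameterized Trial-and-Test algorithm (FP-TT) is Algorithm \ref{alg}. Phase I runs Tsallis-INF with a bonus, and gives an arm a \emph{trial} whenever its count doubles. The trial continues for as long as the rewards indicate that the arm cannot be suboptimal, so it may never end. Phase II is reached only if all trials in the first $s_0$ rounds end.

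\begin{algorithm}[ht]
\caption{FP-TT}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Phase I.} Let $N_i(s)$ denote the number of rounds $r\le s$ with $J_r=i$.
\FOR{round $s=1,\dots,s_0$}
\STATE Let $p_s$ minimize $\sum_{r<s}\langle\hat y_r,p\rangle-4\sqrt s\sum_{i\in A}\sqrt{p_i}$ over distributions $p$ on $A$
\STATE Draw $J_s\sim p_s$, play it, and observe the reward $X_s$
\STATE Set $\nu_{s,i}=(1+N_i(s-1))^{-1/2}$, $\ y_s=1-(X_s+\nu_{s,J_s})/2$, $\ \hat y_{s,i}=y_s\one\{J_s=i\}/p_{s,i}$
\IF{$n=N_{J_s}(s)$ belongs to $\{1,2,4,\dots\}$}
\STATE \emph{Trial $(J_s,n)$:} play $J_s$ in blocks of lengths $n,2n,3n,\dots$, until the average reward of a block is within $n^{-1/2}$ of $M_{J_s}$. These rewards are used for nothing else.
\ENDIF
\ENDFOR
\STATE {\bf Phase II.} Discard all data, restart the clock, and set $m=0$. Let $Z_t(\theta,\lambda)$ be the sum of the scores for $\theta$ against $\lambda$ over the first $t$ steps, and let $\chi(u)=u+2\log(1+u)$.
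\FOR{$t=1,2,\dots$}
\IF{some $\theta$ has $Z_{t-1}(\theta,\lambda)\ge\chi(\log t)$ for all $\lambda$ with $a^*(\lambda)\ne a^*(\theta)$}
\STATE \emph{Greedy step:} play $a^*(\theta)$ for such a $\theta$
\ELSE
\STATE \emph{Exploration step:} set $m\leftarrow m+1$
\IF{$\lfloor m^{2/3}\rfloor>\lfloor(m-1)^{2/3}\rfloor$}
\STATE \emph{Forced play:} play the next of the $L$ arms in cyclic order
\ELSE
\STATE \emph{List play:} let $\hat\theta$ maximize $\min_{\lambda\ne\theta}Z_{t-1}(\theta,\lambda)$ over $\theta$. Play the first unused entry of its list, or $a^*(\hat\theta)$ if none is left.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a choice $s_0=s_0(\kappa)$ for which FP-TT, with either type of score, satisfies the following for all $T\ge1$.
\begin{enumerate}
\item[(a)] If $B(\theta^o)$ is empty, then
\[
\E[R(T)]\le\min\big\{C\,\Phi(\alpha,\alpha^{-2}),\ \ V_\infty+G\,(1+V_\infty)^{2/3}\big\}.
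\]
\item[(b)] If $B(\theta^o)$ is non-empty, then with $U_T=c^*\log T+2\Gamma\bar\ell$,
\[
\E[R(T)]\le\min\big\{C\,\Phi(0,T),\ \ U_T+G\,(1+U_T)^{2/3}\big\}.
\]
\end{enumerate}
In both cases, also $\E[R(T)]\le G\log^{3/2}(2T)$.
\end{theorem}

\begin{remark}[Comparison with earlier bounds]
With mean scores, Theorem \ref{thm:main} needs nothing beyond the hypotheses of \eqref{eq:PK}. Part (a) and Lemma \ref{lem:phi} give \eqref{eq:simple}. Part (b) and Lemma \ref{lem:lp}(iii) reduce the leading coefficient in \eqref{eq:PK} by a factor of at least $24$; the attainability of $c^*$ itself is due to \cite{ATA}. Phase I alone, with $s_0=\infty$, already satisfies the two bounds involving $\Phi$. Its analysis does not use the finiteness of $\Theta$, so \eqref{eq:simple} also holds for infinite parameter sets, as in the question of \cite{LM}.
\end{remark}

The next two theorems show that neither bound in (a) can be improved in its own terms. Their proofs are in the appendix.

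\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $K\ge2$, $\Delta,\alpha\in(0,1/8]$ and $d=\max\{\Delta,\alpha\}$. There is a Bernoulli model with $K$ arms and $K$ parameters, each with all optimality gaps at least $\Delta$ and identification gap at least $\alpha$, in which every policy satisfies
\[
\max_\theta\E_\theta[R(\infty)]\ge10^{-4}\,\frac Kd\log\Big(e+\frac{d^2}{K\alpha^2}\Big).
\]
\end{theorem}

\begin{theorem}[Instance lower bound]\label{thm:instance}
Use likelihood scores. Let $T\in\mathbb N\cup\{\infty\}$ be such that $\Lambda=\max_{\lambda\in\cN}\ell_\lambda(T)$ is finite. For every policy, with $\bar R=\max_\theta\E_\theta[R(\lfloor e^\Lambda\rfloor)]$,
\[
\E[R(T)]\ge V_T-2\Gamma\log(1+44\bar R/\delta).
\]
In particular, if $\max_\theta\E_\theta[R(t)]\le c_0\log^2(2t)$ for all $t$, then $\E[R(T)]\ge V_T-G\log\big((2+c_0)(2+V_T)\big)$.
\end{theorem}

\begin{remark}[Optimality of FP-TT]
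By Theorems \ref{thm:main} and \ref{thm:minimax} and Lemma \ref{lem:phi}, the minimax value of $D_1$ is
\[
\Theta\Big(\frac Kd\log\Big(e+\frac{d^2}{K\alpha^2}\Big)\Big).
\]
Thus a small identification gap costs only a constant factor until it falls below $\Delta/\sqrt K$. By Theorems \ref{thm:main} and \ref{thm:instance}, the optimal bounded regret of an instance is $(1+o(1))V_\infty$ as $V_\infty\to\infty$ with $\kappa$ bounded. Here optimality is among policies satisfying the growth condition of Theorem \ref{thm:instance} with a fixed $c_0$, large enough to include FP-TT. Some such condition is needed to exclude the policy that always plays arm $1$.
\end{remark}

\section{Analysis of the FP-TT Algorithm}

We prove three propositions and then combine them. The first two concern Phase I.

The rounds of Phase I do not use the rewards of the trials. We may therefore generate an infinite sequence of rounds, and a trial $(i,n)$ for every $i\in A$ and every power of two $n$, all mutually independent. The algorithm executes an initial part of the rounds together with the trials that they trigger. Stopping times refer to the sequence of rounds. We need the usual Tsallis-INF inequality \cite{ZS} in a stopped form.

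\begin{lemma}\label{lem:tsallis}
For every bounded stopping time $\sigma$,
\[
\E\sum_{s\le\sigma}\sum_{i=2}^Kp_{s,i}(\Delta_i+\nu_{s,1}-\nu_{s,i})\le12\,\E\sum_{s\le\sigma}\sum_{i=2}^K\sqrt{p_{s,i}/s}.
\]
\end{lemma}

\begin{proposition}\label{prop:stop}
Let $a\ge0$ and $h\ge1$. Let $\sigma$ be a bounded stopping time with $N_1(\sigma)\le h$ and $\nu_{s,1}\ge a$ for all $s\le\sigma$. Then
\[
\sum_{i=2}^K(\Delta_i+a)\,\E[N_i(\sigma)]\le C\,\Phi(a,h).
\]
\end{proposition}

\begin{proof}
Sums over $i$ run from $2$ to $K$. Put
\[
d_i=\Delta_i+a,\quad x_i=\E[N_i(\sigma)]=\E\sum_{s\le\sigma}p_{s,i},\quad \Psi=\sum_id_ix_i,\quad S=\sum_i\frac1{d_i},\quad t_i=\frac i{d_i^2}.
\]
The bonus collected by arm $i$ satisfies
\[
\E\sum_{s\le\sigma}p_{s,i}\nu_{s,i}=\E\sum_{n\le N_i(\sigma)}n^{-1/2}\le2\sqrt{x_i}\le\frac{d_ix_i}4+\frac4{d_i}.
\]
Hence Lemma \ref{lem:tsallis} gives
\begin{equation}\label{eq:self}
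\frac34\Psi\le4S+12\,\E\sum_i\sum_{s\le\sigma}\sqrt{p_{s,i}/s}.
\end{equation}

First consider the terms with $s\le t_i$. Fix $k\ge1$ with $2^k\le K$, and group the arms with $2^k\le i<2^{k+1}$. In this group $t_i\le2^{k+1}/d_{2^k}^2$, and $\sum_i\sqrt{p_{s,i}}\le2^{k/2}$ by Cauchy--Schwarz. So the group contributes at most
\[
2^{k/2}\cdot\frac{2\cdot2^{(k+1)/2}}{d_{2^k}}\le4\sqrt2\sum_{2^{k-1}<i\le2^k}\frac1{d_i}
\]
to the double sum. All groups together contribute at most $6S$.

For the terms with $s>t_i$, use
\[
12\sqrt{p_{s,i}/s}\le\frac{d_ip_{s,i}}4+\frac{144}{d_is},\qquad \sum_{t_i<s\le\sigma}\frac1s\le1+\log^+\frac\sigma{t_i}\le2\log\Big(e+\frac\sigma{t_i}\Big).
\]
Let $F=\sum_id_i^{-1}\log(e+\E[\sigma]/t_i)$, and note that $F\ge S$. By Jensen's inequality, \eqref{eq:self} becomes $\Psi/2\le76S+288F$. Therefore
\begin{equation}\label{eq:F}
\Psi\le728F .
\end{equation}

It remains to eliminate $\E[\sigma]$. With $w=\Psi/S$ we have $\E[\sigma]\le h+wS/d_2$. Since $d_i\ge d_2$,
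\[
e+\frac{\E[\sigma]}{t_i}\le e+\frac{hd_i^2}i+w\,\frac{d_i^2}{d_2^2}\,\frac{Sd_2}i
\le\Big(\frac{ed_i^2}{d_2^2}+\frac{hd_i^2}i\Big)(1+w)\max\Big\{1,\frac{Sd_2}i\Big\}.
\]
For $u>0$ we have $\sum_{j\ge1}\log^+(u/j)\le\int_0^u\log(u/x)\,dx=u$. Thus $\sum_id_i^{-1}\log^+(Sd_2/i)\le S$, and
\[
F\le\Phi(a,h)+S\log(1+w)+S.
\]
Insert this in \eqref{eq:F} and use $728\log(1+w)\le w/2+C$ and $S\le\Phi(a,h)$. This gives $\Psi\le\Psi/2+C\Phi(a,h)$. As $\sigma$ is bounded, $\Psi$ is finite, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:one}
The expected regret incurred in Phase I up to time $T$ is at most $\min\{5s_0,\,C\Phi(0,T)\}$. If $\alpha>0$, it is also at most $C\Phi(\alpha,\alpha^{-2})$, and Phase II is reached with probability at most $CK/(\alpha^2s_0)$.
\end{proposition}

\begin{proof}
Let $i\ne1$, so that $\mu_i(\theta^o)\in M_i$. By Hoeffding's inequality, trial $(i,n)$ continues past its $r$th block with probability at most $2e^{-2r}$. Its expected length is therefore at most $n\big(1+2\sum_{r\ge1}(r+1)e^{-2r}\big)\le2n$.

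Let $\bar n$ be the least power of two $n\ge4/\alpha^2$ for which trial $(1,n)$ never ends. Let $\tau$ be the first round with $N_1(\tau)=\bar n$. Each is infinite if it does not exist, as happens when $\alpha=0$. Put $\sigma=\min\{T,\tau\}$. No round after $\min\{\sigma,s_0\}$ is executed by time $T$. The trials of suboptimal arms are independent of $\bar n$ and of the rounds, and the powers of two up to $N$ sum to at most $2N$. So the expected regret of Phase I is at most
\begin{equation}\label{eq:five}
5\sum_{i=2}^K\Delta_i\,\E[N_i(\min\{\sigma,s_0\})].
\end{equation}
This is at most $5s_0$. It is also at most $C\Phi(0,T)$, by Proposition \ref{prop:stop} applied to the constant stopping time $T$.

Now let $\alpha>0$ and $n\ge4/\alpha^2$. Trial $(1,n)$ ends only if some block average is at least $\alpha/2$ away from $\mu_1(\theta^o)$. This has probability at most $\sum_{r\ge1}2e^{-rn\alpha^2/2}\le3e^{-n\alpha^2/2}$. Write the powers of two that are at least $4/\alpha^2$ as $w_k^2/\alpha^2$, $k\ge0$, where $2^{k+2}\le w_k^2<2^{k+3}$. Then $\bar n$ is almost surely finite, and
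\[
\Pp(\bar n=w_k^2/\alpha^2)\le3\exp(-2^k).
\]
For $k=0$ this is trivial, and for $k\ge1$ the preceding trial must have ended.

Condition on $\bar n=w_k^2/\alpha^2$. This does not change the law of the rounds, and $\sigma$ becomes a stopping time satisfying the hypotheses of Proposition \ref{prop:stop} with $a=\alpha/w_k$ and $h=w_k^2/\alpha^2$. We have
\[
(\Delta_i+\alpha)/w_k\le\Delta_i+a\le\Delta_i+\alpha .
\]
So the argument of each logarithm in $\Phi(a,h)$ is at most $w_k^2$ times the corresponding argument in $\Phi(\alpha,\alpha^{-2})$, which is at least $e$. It follows that
\[
\Phi(a,h)\le w_k(1+2\log w_k)\,\Phi(\alpha,\alpha^{-2})\le2w_k^2\,\Phi(\alpha,\alpha^{-2}).
\]
Averaging over $k$ gives
\begin{equation}\label{eq:avg}
\sum_{i=2}^K(\Delta_i+\alpha)\,\E[N_i(\sigma)]\le C\sum_{k\ge0}e^{-2^k}w_k^3\,\Phi(\alpha,\alpha^{-2})\le C\,\Phi(\alpha,\alpha^{-2}).
\end{equation}
With \eqref{eq:five}, this proves the regret bound.

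Finally, $\E[\bar n]\le C/\alpha^2$. By \eqref{eq:avg} and Lemma \ref{lem:phi},
\[
\E[\sigma]\le\E[\bar n]+C\Phi(\alpha,\alpha^{-2})/\alpha\le CK/\alpha^2 .
\]
Letting $T\to\infty$ gives the same bound for $\E[\tau]$. Phase II is reached only if $\tau>s_0$, so Markov's inequality finishes the proof.
\end{proof}

Let $r(T)$ be the expected regret of Phase II over its own first $T$ steps. It does not depend on $s_0$.

\begin{proposition}\label{prop:two}
For any lists, $r(T)\le G\log^{3/2}(2T)$. Suppose that an initial segment of the list of $\theta^o$ consists of $x_i$ copies of each arm $i\ne1$, where $x$ covers $(\ell_\lambda(T))_{\lambda\in\cN}$ and has cost $v$. Then
\[
r(T)\le v+G(1+v)^{2/3}.
\]
\end{proposition}

\begin{proof}
\emph{Greedy steps.} Let $Q$ be the total number of greedy steps that play a suboptimal arm. Such a step at time $t$ requires $Z_{t-1}(\theta,\theta^o)\ge\chi(\log t)$ for some $\theta\neq\theta^o$. By \eqref{eq:score}, $\E[e^{Z_{t-1}(\theta,\theta^o)}]\le1$. Hence
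\[
\E[Q]\le|\Theta|\sum_{t\ge1}\frac1{t(1+\log t)^2}\le2|\Theta|.
\]

\emph{Fluctuations.} Fix an arm $i$ and $\lambda\ne\theta^o$, and write $g=g_i^{\theta^o\lambda}$ and $I=I_i(\theta^o,\lambda)$. Let $W(n)$ be the sum of $g$ over the first $n$ rewards of arm $i$. The function $\varphi(u)=e^{-u}-1+u$ lies between $e^{-b}u^2/2$ and $e^bu^2/2$ on $[-b,b]$. Also $\E[\varphi(g)]\le I$, by \eqref{eq:score} and antisymmetry. With $\eta=e^{-2b}/2$ we get
\[
\E[e^{-\eta g}]=1-\eta I+\E[\varphi(\eta g)]\le1-\eta I+\eta^2e^{2b}I\le e^{-\eta I/2}.
\]
So $e^{-\eta(W(n)-nI/2)}$ is a supermartingale, and $\Pp(\exists n:W(n)<nI/2-y)\le e^{-\eta y}$. This bound does not deteriorate as $I\to0$. For $y,n\ge1$, Hoeffding's inequality also gives
\[
\Pp\big(W(n)<nI-yn^{3/5}\big)\le e^{-y^2n^{1/5}/(2b^2)}\le e^{-(y^2+n^{1/5})/(4b^2)}.
\]
Let $Y$ be the smallest number in $[1,\infty)$ such that, for all $i$, $\lambda$ and $n$,
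\begin{equation}\label{eq:Y}
W(n)\ge nI/2-Y\qquad\text{and}\qquad W(n)\ge nI-Yn^{3/5}.
\end{equation}
A union bound shows that $\E[Y^{15}]\le G$.

\emph{Forced plays.} Consider an exploration step at a time $t\le T$, preceded by $m$ exploration steps. Every arm has had at least $f=\lfloor m^{2/3}/L\rfloor$ forced plays. By \eqref{eq:Y},
\[
Z_{t-1}(\theta^o,\lambda)\ge\rho f/2-LY\qquad\text{for all }\lambda\ne\theta^o .
\]
If the right side is positive, then $\hat\theta=\theta^o$ by antisymmetry. So the number $Q'$ of list plays with $\hat\theta\ne\theta^o$ is at most $GY^{3/2}$. Moreover, the step is not greedy, so there is a $\lambda$ with $a^*(\lambda)\ne1$ and
\begin{equation}\label{eq:fail}
Z_{t-1}(\theta^o,\lambda)<\chi(\log t).
\end{equation}
As $\chi(u)\le3u$, this forces $m\le G(Y+\log T)^{3/2}$. Together with the bound on $\E[Q]$, this proves the first claim.

\emph{Exploration after the segment is used up.} Suppose that the whole segment has been played before time $t$, and fix $\lambda$ as in \eqref{eq:fail}. Write $n_i=n_i(t-1)$, $I_i=I_i(\theta^o,\lambda)$ and $\ell=\ell_\lambda(T)$. Then $n_1\ge f$, $n_i\ge x_i+f$ for $i\ne1$, and $\sum_{i\ne1}n_i\le m+Q$. Apply the first inequality of \eqref{eq:Y} to arm $1$ and the second to the other arms:
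\begin{equation}\label{eq:Zlow}
Z_{t-1}(\theta^o,\lambda)\ge\sum_{i\ne1}x_iI_i+\frac{n_1I_1}4+\frac{\rho f}4-LY(1+m+Q)^{3/5}.
\end{equation}
If $\lambda\in\cN$, then $\sum_{i\ne1}x_iI_i\ge\ell$, and $\ell\le\kappa^2v$ by Lemma \ref{lem:lp}(ii). If $\lambda\notin\cN$, then $I_1\ge\delta^2/2$, so $\ell\le G$. In both cases
\begin{equation}\label{eq:cover}
\sum_{i\ne1}x_iI_i\ge\ell-G,\qquad \ell\le G(1+v).
\end{equation}

We claim that
\begin{equation}\label{eq:thr}
\chi(\log t)\le\chi(\ell)+\frac{n_1I_1}4+5+3\log(1+m+Q).
\end{equation}
This is clear if $\ell=\log T$. Otherwise $e^\ell\ge\max\{1,1/I_1\}$, and so
\[
t\le(1+n_1)(1+m+Q)\le e^\ell(1+n_1I_1)(1+m+Q).
\]
Then \eqref{eq:thr} follows because $\chi$ is increasing and subadditive, $\chi(u)\le3u$, and $3\log(1+u)\le5+u/4$ for $u\ge0$.

Combine \eqref{eq:fail}--\eqref{eq:thr}. The terms $\ell$ and $n_1I_1/4$ cancel, leaving
\[
m^{2/3}\le G\big(\log(2+v)+Ym^{3/5}+Y(1+Q)^{3/5}\big).
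\]
Consider which of the three terms is largest, and use $Y^{3/2}(1+Q)^{9/10}\le Y^{15}+1+Q$. This gives
\[
m\le\bar m:=G\big(\log^{3/2}(2+v)+Y^{15}+Q\big).
\]
Hence at most $\bar m+1$ exploration steps up to time $T$ occur after the segment is used up.

\emph{Conclusion.} Let $m'$ be the number of the other exploration steps up to time $T$. The segment has at most $\kappa v$ entries, so $m'\le\kappa v+Q'+(m')^{2/3}$. Thus $m'\le2(\kappa v+Q')+8$. Every play costs at most $1$, so the regret is at most
\[
v+Q'+(2\kappa v+2Q'+8)^{2/3}+\bar m+1+Q .
\]
Its expectation is at most $v+G(1+v)^{2/3}$.
\end{proof}

The main theorem follows by putting the two phases together.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Phase II uses fresh rewards. So its contribution to $\E[R(T)]$ is at most $\pi\,r(T)$, where $\pi$ is the probability that it starts by time $T$. Put $H=\alpha^{-2}$ in case (a) and $H=T$ in case (b).

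In case (a), the whole list of $\theta^o$ covers the levels $\ell_\lambda(T)$, and its cost is $v\le V_\infty+L$. By \eqref{eq:score}, $\ell_\lambda(\infty)\le\log H$, so $V_\infty\le2\Gamma\log H$.

In case (b), take the first $k=\lceil\log T\rceil$ batches. They cover the levels because
\[
\sum_{j\le k}\one\{\ell_\lambda(\infty)>j-1\}\ge\ell_\lambda(T).
\]
Each $x^j$ costs at most $2\Gamma$, and costs exactly $c^*$ when $j>\lceil\bar\ell\rceil$. So the segment has cost $v\le\min\{U_T,\,2\Gamma\log H\}+4\Gamma+L$.

Since $1\le\Gamma\le\kappa^2$, Proposition \ref{prop:two} gives in both cases
\[
r(T)\le3\Gamma\log H+G_0,
\]
where $G_0=G_0(\kappa)$ does not depend on $s_0$. Choose $s_0$, as a nondecreasing function of $\kappa$, so large that
\[
\sqrt{s_0}\ge\max\{e^{G_0},\kappa^6\}\qquad\text{and}\qquad C\kappa\,s_0^{-1/2}\,(3\kappa^2\log s_0+G_0)\le1,
\]
with $C$ from Proposition \ref{prop:one}. Phase I costs at most $5s_0\le G$. Proposition \ref{prop:two} therefore gives the second bounds in (a) and (b), and the final claim of the theorem.

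For the first bounds, by Proposition \ref{prop:one} it suffices to show that $\pi\,r(T)\le16\,\Phi(\alpha,H)$.

Suppose that $H\ge\sqrt{s_0}$. Then $r(T)\le4\Gamma\log H$. Also $\alpha\le\delta$, so $d_i=\Delta_i+\alpha\le2\Delta_i$, and $Hd_i^2/i\ge H/\kappa^3\ge\sqrt H$. Hence $\Phi(\alpha,H)\ge\frac14\Gamma\log H$, as required.

Suppose that $H<\sqrt{s_0}$. In case (b) we have $T<s_0$, so $\pi=0$. In case (a), Proposition \ref{prop:one} gives $\pi\le C\kappa s_0^{-1/2}$. By the choice of $s_0$, we get $\pi\,r(T)\le1\le2\Phi(\alpha,H)$.
\end{proof}

\begin{remark}[Known horizon]
If $T$ is known, build each list from a minimizer for $V_T$ and run Phase II alone. Proposition \ref{prop:two} gives regret at most $V_T+G(1+V_T)^{2/3}$. With likelihood scores this matches Theorem \ref{thm:instance} to first order, uniformly in $T$ and $\alpha$. The single quantity $V_T$ thus describes the transition between the two cases of \eqref{eq:PK}.
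\end{remark}

\section{Examples}

We illustrate the results by two calculations; we report no simulations. Rewards are Bernoulli and likelihood scores are used.

First we perturb the two-armed example of \cite{PK}. Let $\Theta=\{\theta^o,\lambda\}$ with $\mu(\theta^o)=(0.5,0.2)$ and $\mu(\lambda)=(0.5+\alpha,0.9)$, where $0\le\alpha\le0.1$. Then $\kappa$ is bounded uniformly in $\alpha$. For $\alpha=0$ the optimal regret is asymptotic to $c\log T$, with $c=0.3/\kl(0.2,0.9)\approx0.22$. For $\alpha>0$,
\[
V_\infty=c\log\frac1{\kl(0.5,0.5+\alpha)}=2c\log\frac1\alpha+O(1).
\]
So the total regret of FP-TT is $(2c+o(1))\log(1/\alpha)$ as $\alpha\to0$, and the constant $2c\approx0.44$ is optimal.

Next, let $\mu(\theta^o)=(1/2,3/8,\dots,3/8)$ on $K$ arms. For $j=2,\dots,K$, obtain $\theta^j$ by lowering arm $1$ to $1/2-\alpha$ and raising arm $j$ to $5/8$. Add one more arm, with mean $0.1$ under $\theta^o$ and $0.2$ under every $\theta^j$. For small $\alpha$, using only this arm in the linear program gives
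\[
V_\infty\le\frac{0.4\log(\alpha^{-2})}{\kl(0.1,0.2)}\le22\log\frac1\alpha .
\]
The extra arm is never optimal, so FP-UCB and the elimination algorithms of \cite{TLR} never play it. With that arm removed, the value of the program is asymptotic to $\frac{K-1}{4\,\kl(3/8,5/8)}\log\frac1\alpha$. By Theorem \ref{thm:instance}, a policy that plays only in $A$ and satisfies the growth condition pays more than $(K-1)\log(1/\alpha)$ for small $\alpha$. FP-TT gains a factor of order $K$ over all such policies.

\section{Conclusion and Future Work}

We determined the minimax order of the bounded regret in finitely parameterized bandits, and its exact leading term on nearly confusable instances. One anytime algorithm attains both, and it remains asymptotically optimal when the regret must grow.

Two questions remain. First, $\Phi$ is optimal as a function of $K$, $\Delta_2$ and $\alpha$, but we do not claim that it is optimal for every vector of gaps. It charges about $1/\alpha$ for an arm with $\Delta_i\ll\alpha$, and the bounds of \cite{TLR,JZ} can be smaller on some instances where $\alpha$ is not small. Second, our values of $s_0$ and $G$ are very large, so the exact constant is mainly of theoretical interest. A single-phase algorithm with both guarantees and a moderate remainder would be useful.

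\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:phi}}
\begin{proof}
Since $d_2\ge\alpha$ and $i\ge2$, the argument of the $i$th logarithm is at most $(2d_i/\alpha)^2$. This gives the first bound. Since $d\le d_2\le d_i$, the argument is also at most
\[
\Big(\frac{d_i}d\Big)^2\,\frac Ki\,\Big(e+\frac{d^2}{K\alpha^2}\Big).
\]
Now $2d_i^{-1}\log(d_i/d)\le1/d$ and $\sum_{i\le K}\log(K/i)\le K$, which gives the second bound. Taking $d=\alpha$ gives the third, because $3\log(e+1/2)<4$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lp}}
\begin{proof}
(i) Let $\lambda\in\cN$ and $i=a^*(\lambda)$. Then
\[
\mu_i(\lambda)>\mu_1(\lambda)\ge\mu_1(\theta^o)-\Delta_i/2=\mu_i(\theta^o)+\Delta_i/2,
\]
so $I_i(\theta^o,\lambda)\ge\Delta_i^2/2$. Adding $2u/\Delta_i^2$ to $x_i$ for $i=2,\dots,K$ therefore raises the left side of every constraint by at least $u$, at cost $2\Gamma u$.

(ii) Since $I_i\le b$ and $\Delta_i\ge\delta$, we have $\sum_{i\ge2}x_iI_i\le\kappa^2\sum_{i\ge2}\Delta_ix_i$.

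(iii) If $\lambda\in\cN$ and $I_1(\theta^o,\lambda)=0$, then $\lambda\in B(\theta^o)$. So $I_i(\theta^o,\lambda)\ge2\beta_i^2$ for $i=a^*(\lambda)$. Take $x_i=1/(2\beta_i^2)$ for $i\in C(\theta^o)$, and $x_i=0$ otherwise.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tsallis}}
\begin{proof}
This is the standard follow-the-regularized-leader argument. Let $\psi(p)=2-2\sum_i\sqrt{p_i}$ and $\gamma_s=2\sqrt s$. Then $\psi\le0$ on the simplex, and $\psi(e_1)=0$ for the point mass $e_1$ on arm $1$. The Bregman divergence of $\psi$ is $D(q,p)=\sum_i(\sqrt{q_i}-\sqrt{p_i})^2/\sqrt{p_i}$. With $q$ ranging over the simplex, put
\[
F_s=\min_q\Big\{\sum_{r\le s}\langle\hat y_r,q\rangle+\gamma_s\psi(q)\Big\},\qquad
\xi_s=\max_q\big\{\langle\hat y_s,p_s-q\rangle-\gamma_sD(q,p_s)\big\}.
\]
The point $p_s$ is an interior minimizer of $\sum_{r<s}\langle\hat y_r,\cdot\rangle+\gamma_s\psi$. So the value of this function at $q$ exceeds its minimum by $\gamma_sD(q,p_s)$. The minimum is at least $F_{s-1}+(\gamma_s-\gamma_{s-1})\psi(p_s)$. Therefore
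\[
F_s\ge F_{s-1}+(\gamma_s-\gamma_{s-1})\psi(p_s)+\langle\hat y_s,p_s\rangle-\xi_s .
\]
Since $F_0=0$ and $F_\sigma\le\sum_{s\le\sigma}\hat y_{s,1}$, on every sample path
\begin{equation}\label{eq:ftrl}
\sum_{s\le\sigma}\langle\hat y_s,p_s-e_1\rangle\le\sum_{s\le\sigma}\Big(\xi_s+\frac4{\sqrt s}\sum_{i\ge2}\sqrt{p_{s,i}}\Big).
\end{equation}
Here we used $\gamma_s-\gamma_{s-1}\le2/\sqrt s$ and $-\psi(p)\le2\sum_{i\ge2}\sqrt{p_i}$.

To bound $\xi_s$, write $p=p_s$ and replace $\hat y_{s,i}$ by $z_i=\hat y_{s,i}-y_s\ge-1$. This does not change $\xi_s$. With $\sqrt{q_i}=(1+u)\sqrt{p_i}$, coordinate $i$ contributes
\[
-2z_ip_iu-(z_ip_i+\gamma_s\sqrt{p_i})u^2\le\frac{z_i^2p_i^{3/2}}{\gamma_s+z_i\sqrt{p_i}}\le\frac{z_i^2p_i^{3/2}}{\sqrt s}.
\]
As $y_s\in[0,1]$, the conditional mean of $z_i^2$ given the earlier rounds is at most $(1-p_i)/p_i$. So the conditional mean of $\xi_s$ is at most
\[
s^{-1/2}\sum_i\sqrt{p_i}\,(1-p_i)\le2s^{-1/2}\sum_{i\ge2}\sqrt{p_i}.
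\]
The conditional mean of $\langle\hat y_s,p_s-e_1\rangle$ is $\frac12\sum_{i\ge2}p_i(\Delta_i+\nu_{s,1}-\nu_{s,i})$. The event $\{s\le\sigma\}$ is determined by the earlier rounds, so taking expectations in \eqref{eq:ftrl} proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:minimax} and \ref{thm:instance}}

In this subsection $I_i$ is the KL divergence. We use two standard facts \cite[Lemma 15.1 and Theorem 14.2]{LS}. The divergence between the laws of the first $t$ steps under $\theta$ and $\lambda$ equals $\sum_i\E_\theta[n_i(t)]I_i(\theta,\lambda)$. Also, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for all probability measures $P,P'$ and events $E$.

Suppose that $a^*(\theta)\ne a^*(\lambda)$ and that all gaps under both parameters are at least $d$. Taking $E=\{n_{a^*(\theta)}(t)\le t/2\}$ gives
\begin{equation}\label{eq:two}
\E_\theta[R(t)]+\E_\lambda[R(t)]\ge\frac{td}4\exp\Big(-\sum_i\E_\theta[n_i(t)]\,I_i(\theta,\lambda)\Big).
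\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Put $x=d^2/(K\alpha^2)$. All means below lie in $[1/4,3/4]$, where $\kl(p,q)\le(p-q)^2/(q(1-q))\le6(p-q)^2$.

Suppose that $x\le e^{18}$. We use the construction of \cite{ACFS}. Under $\theta^j$, $1\le j\le K$, arm $j$ has mean $1/2+d$ and the other arms have mean $1/2$. All optimality gaps and identification gaps equal $d$. Let $t=\lceil K/(100d^2)\rceil$, so that $t\le K/(50d^2)$. In the auxiliary environment where all means are $1/2$, some arm $j$ is played at most $t/K$ times in expectation up to time $t$. The divergence from this environment to $\theta^j$ is at most $6d^2t/K\le0.12$. By Pinsker's inequality the total variation distance is below $1/4$. Hence $\E_{\theta^j}[n_j(t)]\le3t/4$, and
\[
\E_{\theta^j}[R(t)]\ge\frac K{400d}\ge10^{-4}\,\frac Kd\log(e+x).
\]

Suppose that $x>e^{18}$. Let $\mu(\theta^1)=(1/2,\,1/2-d,\dots,1/2-d)$. For $j\ge2$, obtain $\theta^j$ by lowering arm $1$ to $1/2-\alpha$ and raising arm $j$ to $1/2+d$. All optimality gaps are at least $d$. The identification gap is $\alpha$ under $\theta^1$ and $2d$ under the other parameters.

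Let $t=\lfloor\alpha^{-2}\rfloor\ge\alpha^{-2}/2$, and write $\max_\theta\E_\theta[R(t)]=yK/d$. Some $j\ge2$ has $\E_{\theta^1}[n_j(t)]\le2y/d^2$. The divergence from $\theta^1$ to $\theta^j$ is then at most $6\alpha^2t+48y\le6+48y$. By \eqref{eq:two},
\[
y\ge\frac x{16}\,e^{-6-48y}.
\]
Since $y\le e^y$ and $16<e^3$, it follows that $y\ge(\log x-9)/49\ge\log(e+x)/200$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:instance}]
We may assume that $\E[R(T)]<\infty$. Put $x_i=\E[n_i(T)]$ for $i\ne1$, so that $x$ has cost $\E[R(T)]$. Fix $\lambda\in\cN$ with $\ell=\ell_\lambda(T)>0$, and let $t=\lfloor e^\ell\rfloor$. Then
\[
e^\ell/2\le t\le\min\{T,\lfloor e^\Lambda\rfloor\},\qquad t\,I_1(\theta^o,\lambda)\le1 .
\]
By \eqref{eq:two},
\[
2\bar R\ge\frac{e^\ell\delta}8\exp\Big(-1-\sum_{i\ne1}x_iI_i(\theta^o,\lambda)\Big).
\]
As $16e<44$, this gives $\sum_{i\ne1}x_iI_i(\theta^o,\lambda)\ge\ell-\log(1+44\bar R/\delta)$. The same inequality is trivial when $\ell=0$. Lemma \ref{lem:lp}(i) now proves the first claim. For the second, Lemma \ref{lem:lp}(ii) gives $\bar R\le c_0(1+\Lambda)^2\le c_0(1+\kappa^2V_T)^2$.
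\end{proof}

\end{document}
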